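# Approximation bounds for two-stage and chance-constraint vehicle routing with correlated demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the vehicle routing problem with stochastic demands (VRPSD) can be approximated when the demands are given by an arbitrary list of scenarios. Following Fukasawa, Ota & Wan, we multiply the detour-to-depot recourse cost by a weight $\gamma$ and bound the failure probability of each route by $\epsilon$. Costs are metric and the number of routes is unrestricted. Let $n$ be the number of customers and $\Gamma=\gamma+1/\epsilon+8$.

If no demand exceeds a $1/\ln\Gamma$ fraction of the capacity, we give a randomized $O(\log^2 n\log\Gamma)$-approximation for the two-stage model with $\gamma\ge1$. The same ratio holds for the chance-constraint model when, in addition, the expected overflow of a feasible route, given that it fails, is at most a constant times the capacity. Neither the capacity nor $\epsilon$ is relaxed. On trees, with $\Gamma$ polynomial in $n$, the ratio becomes $O(\log^2 n)$. This cannot be improved to $\log^{2-\delta}n$ unless NP has randomized quasi-polynomial algorithms.

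When demands are at most a fixed fraction $1/r$ of the capacity, and $\gamma$ and $1/\epsilon$ are powers of $n$, we prove NP-hardness matching the exponent of $n$ in our ratio. For fixed $\gamma>1$, the two-stage model is approximable within $\gamma+O(\sqrt\gamma)$ and NP-hard to approximate within $\gamma-\delta$.

*Keywords:* Routing, Stochastic programming, Chance constraints, Approximation algorithms

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known, so a route may *fail* by exceeding the vehicle capacity $C$. The two-stage model (2S-VRPSD) charges the expected cost of the resulting trips to the depot (Gendreau et al. (1995)). The chance-constraint model (CC-VRPSD) requires each route to fail with probability at most $\epsilon$ (Stewart & Golden (1983)).

Fukasawa, Ota & Wan (preprint) compared these models for demands given by scenarios, which may be correlated in any way. They introduced a *combined* model, with the objective of the first and the constraints of the second. They also multiplied the recourse cost by a weight $\gamma$, since a failure may cost more than the extra distance driven. With $\gamma=10$, their exact algorithms left most instances unsolved. We ask which of these models admit provably good solutions under arbitrary correlation, and what makes the others hard.

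Exact algorithms for scenario demands were developed by Dinh et al. (2018) and Ota & Fukasawa (2026). For approximation, Gupta et al. (2012) gave constant ratios for unweighted recourse, which Zhao & Xiao (2026) improved. Their analyses apply to each scenario separately, but the policies make no attempt to avoid failures, so the guarantees deteriorate linearly in $\gamma$. Gørtz et al. (2012) obtained a polylogarithmic ratio with inflated second-stage costs in a different model, where new routes are optimized after all demands are revealed. The algorithms for chance-constrained packing of Kleinberg et al. (2000), Li & Yuan (2013) and De (2018) assume independence and involve no routing. For the models above with arbitrary scenarios, we know of no earlier nontrivial ratio that is sublinear in $\gamma$ or in $1/\epsilon$.

We treat the three models together, assuming metric costs, detour-to-depot recourse and an unrestricted number of routes. Suppose every demand is at most $C/r$, for a positive integer $r$, and define
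$$\Gamma=\gamma+\frac1\epsilon+8,\qquad \kappa=\begin{cases}r\,\Gamma^{1/r},&\text{if } r\le\ln\Gamma,\\ \ln\Gamma,&\text{otherwise.}\end{cases}$$
Let $q$ be such that $\mathsf E[d(R)\mid d(R)>C]\le(1+q)C$ for the routes $R$ of an optimal solution, where $d(R)$ is the demand of $R$. This is the parameter of Theorem 10 of Fukasawa, Ota & Wan. Our main result (Theorem 5) is a randomized polynomial-time algorithm that always returns a feasible solution and has expected ratio
$$O\!\left(\kappa\log^2n+\min\Big\{q,\frac1{\gamma\epsilon}\Big\}\log\Gamma\right).\tag{1}$$
On trees, $\log^2n$ is replaced by $\log n$.

We then show that these terms are needed. For fixed $r$, the polynomial dependence on $\Gamma^{1/r}$, $1/(\gamma\epsilon)$ and $q$ is optimal (Theorem 7). On trees, the squared logarithm is essentially optimal (Theorem 12). For fixed $\gamma>1$, no ratio below $\gamma$ is possible for 2S-VRPSD, however small the demands are (Theorem 11). These lower bounds hold under the complexity assumptions stated with them.

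Several of our tools come from earlier work. We use the tree embedding of Fakcharoenphol et al. (2004), and our linear program resembles an unrounded form of the scenario recourse inequalities of Ota & Fukasawa (2026). Seen from one vehicle, our rounding is that of Garg et al. (2000), and its exponential-moment analysis follows an idea used by Guo et al. (2019). Theorem 7 adapts the colouring reduction of Chekuri & Khanna (2004). The tree instances combine the covering gadget of Feige (1998), the symmetric proof system of Feige et al. (2002), and a recursion in the spirit of Halperin & Krauthgamer (2003).

## 2. Preliminaries

Let $V=\{0\}\cup V_+$, where $0$ is the depot and $V_+$ is a set of $n\ge2$ customers. The costs $c$ are symmetric and satisfy the triangle inequality. Customers may share a location, but $c_{0i}>0$ for all $i\in V_+$. We write $f(A)=\sum_{i\in A}f_i$ and $(y)^+=\max\{y,0\}$.

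The input lists scenarios $s\in S$, with their probabilities and demand vectors $d^s$. We denote the random demand vector by $d$ and its mean by $\bar d$. We scale the demands so that $C=1$. Thus $0\le d_i^s\le1/r$.

A *route* $R=(v_1,\dots,v_\ell)$ starts and ends at the depot and has cost $c(R)$. It has one failure at $v_j$ for each positive integer $t$ with
$$\sum_{i<j}d_{v_i}\le t<\sum_{i\le j}d_{v_i}.$$
Such a failure costs $2c_{0v_j}$, and $Q(R)$ is the expected total cost of the failures. A *plan* $\mathcal R$ is a collection of routes that partitions $V_+$. For $\gamma\ge0$ and $\epsilon\in(0,1]$, we consider
$$\mathrm{OPT}=\min\{c(\mathcal R)+\gamma Q(\mathcal R):\ \mathsf P(d(R)>1)\le\epsilon\ \text{ for all }R\in\mathcal R\}.$$
The case $\gamma=0$ is CC-VRPSD, the case $\epsilon=1$ is 2S-VRPSD, and the general case is the combined model.

Fukasawa, Ota & Wan prescribe the number of routes. We leave it free, since otherwise deciding feasibility already contains bin packing. In 2S-VRPSD they also require $\bar d(R)\le1$. Our algorithms satisfy this condition, and so do the cheap plans in our reductions for $\epsilon=1$. Hence our results for 2S-VRPSD hold with or without it.

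A plan is *$q$-bounded* if $\mathsf E[(d(R)-1)^+]\le\epsilon q$ for all its routes. For a feasible plan, this follows from $\mathsf E[d(R)\mid d(R)>1]\le1+q$.

Define $\psi(y)=y$ if $y>1$, and $\psi(y)=0$ otherwise. Both $\psi(y)$ and $(y-1)^+$ are superadditive on $\mathbb R_+$.

**Lemma 1.** *Let $R$ be a route.*

*(a) In every scenario, $R$ has at most $\psi(d(R))$ failures, and any set $B$ of consecutive customers of $R$ has at least $(d(B)-1)^+$ failures.*

*(b) Given weights $w\ge0$, at most $2w(R)$ cuts suffice to divide $R$ into consecutive pieces, each of which is a single customer or has weight at most $1$.*

*Proof.* The failures of $R$ correspond to the positive integers smaller than $d(R)$. If $a$ is the demand preceding $B$, each integer in the open interval $(a,a+d(B))$ gives a failure in $B$. This proves (a).

For (b), start a new piece whenever the next customer would raise the weight of the current piece above $1$. Any two consecutive pieces then have total weight greater than $1$. □

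## 3. Approximation bounds

The cost of a failure depends on where it happens. We first remove this dependence by dividing the customers into *rings* $V_j=\{i:2^{j-1}<c_{0i}\le2^j\}$, for $j\in\mathbb Z$.

**Lemma 2.** *For every route $R$, one can construct collections of routes $\mathcal R_j$, where $\mathcal R_j$ partitions the customers of $R$ in $V_j$, such that $\sum_jc(\mathcal R_j)\le15c(R)$ and*
$$\sum_j2^j\sum_{R'\in\mathcal R_j}\mathsf E[(d(R')-1)^+]\le\min\big\{6Q(R),\ 2c(R)\,\mathsf E[(d(R)-1)^+]\big\}.$$

*Proof.* Consider the maximal sequences of consecutive customers of $R$ whose distances to the depot lie in $(2^{j-2},2^{j+1}]$. Call such a sequence a *$j$-block* if it meets $V_j$. For each $j$-block, put in $\mathcal R_j$ the route that visits its customers of $V_j$ in order. This route costs at most $2^{j+1}$ plus the cost of the edges inside the block. Each customer lies in at most three blocks, so the inside edges contribute at most $3c(R)$ overall.

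Let $g_j(v)$ be the point of $[2^{j-2},2^{j+1}]$ closest to $c_{0v}$. Every edge $uv$ satisfies
$$\sum_j|g_j(u)-g_j(v)|\le3|c_{0u}-c_{0v}|\le3c_{uv}.$$
At the vertices just before and just after a $j$-block, $g_j$ is an endpoint of its interval. At some customer of the block, it lies in $(2^{j-1},2^j]$. Hence $g_j$ has total variation at least $2^{j-1}$ along the edges touching the block. Distinct $j$-blocks touch disjoint sets of edges, so the terms $2^{j+1}$ sum to at most $12c(R)$.

A failure in a $j$-block costs more than $2^{j-1}$. By Lemma 1(a), $2^j(d(R')-1)^+$ is at most twice the cost of the failures in the block of $R'$. Summing over blocks gives the bound $6Q(R)$.

For the other bound, superadditivity gives $\sum_{R'\in\mathcal R_j}(d(R')-1)^+\le(d(R)-1)^+$. Every ring meeting $R$ has $2^j\le c(R)$, so these powers of two sum to at most $2c(R)$. □

We now describe the algorithm. Let $\lambda=\lceil\ln\Gamma\rceil$ and $H=\lceil\log_2n\rceil+1$, and replace $r$ by $\min\{r,\lambda\}$. Choose an integer $T$ with
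$$3Hr\exp(\lambda/r)\le T\le4Hr\exp(\lambda/r).$$
Then $\lambda\le T=O(\kappa\log n)$.

For each nonempty ring $V_j$, we use the theorem of Fakcharoenphol et al. (2004). It samples, in polynomial time, a tree whose distances on $V_j\cup\{0\}$ are always at least $c$, and are in expectation at most $\Delta c$, where $\Delta=O(\log n)$. If the input is a tree, we use that tree and set $\Delta=1$.

Root the tree at the depot. By adding edges of length zero and deleting unused branches, we may assume that its leaves are exactly the customers of $V_j$. Let $\ell_e$ be the length of edge $e$ and $V_e$ the set of customers below it. Let $z_j$ be the optimal value of
$$
\begin{aligned}
(\mathrm{LP}_j)\qquad\min\quad&T\sum_e\ell_ex_e+\lambda\Gamma2^j\,\mathsf E[d(V_j)-u(V_j)]\\
\text{s.t.}\quad&u^s(V_e)\le x_e,&&\text{for all } e \text{ and } s\in S,\\
&x_f\le x_e,&&\text{for each child edge $f$ of $e$},\\
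&1\le x_e\le n,\quad 0\le u^s_i\le d^s_i,&&\text{for all } e,\ i\in V_j,\ s\in S.
\end{aligned}
$$
Here $x_e$ represents the number of vehicles crossing $e$, and $u^s_i$ is the part of the demand collected without recourse.

**Lemma 3.** *If some optimal plan is $q$-bounded, then, in expectation over the trees,*
$$\sum_jz_j=O\big(\Delta T+\lambda\min\{q,1/(\gamma\epsilon)\}\big)\cdot\mathrm{OPT}.$$

*Proof.* Apply Lemma 2 to all routes of this plan $\mathcal R^*$, and let $\mathcal R_j$ collect the resulting routes in $V_j$. Let $x_e$ be the number of these routes that meet $V_e$. For a customer $i$ of $R'\in\mathcal R_j$, set $u_i^s=d_i^s/\max\{1,d^s(R')\}$.

This solution is feasible, and $d(V_j)-u(V_j)=\sum_{R'\in\mathcal R_j}(d(R')-1)^+$. Each route counted by $x_e$ crosses $e$, so the expectation of $\sum_e\ell_ex_e$ is at most $\Delta c(\mathcal R_j)$. The expectation of $\sum_jz_j$ is therefore at most
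$$15\Delta T\,c(\mathcal R^*)+\lambda\Gamma\min\{6Q(\mathcal R^*),\,2\epsilon q\,c(\mathcal R^*)\}.$$
If $\gamma\epsilon\ge1$, then $\Gamma\le10\gamma$ and the second term is at most $60\lambda\,\mathrm{OPT}\le60T\,\mathrm{OPT}$. Otherwise $\Gamma\le10/\epsilon$, and it is at most $\lambda\min\{60/(\gamma\epsilon),20q\}\,\mathrm{OPT}$. □

The program only sees the total demands of the sets $V_e$. We turn its solution into routes using nested random fleets.

**Algorithm 1** (for the ring $V_j$).

1. Solve $(\mathrm{LP}_j)$, and round each $x_e$ up to a power of two $\hat x_e$.
2. Give each edge $e$ at the root its own fleet $F_e$ of $T\hat x_e$ vehicles.
3. Going down the tree, give each child edge $f$ of $e$ a uniformly random subset $F_f\subseteq F_e$ of size $T\hat x_f$.
4. Assign each customer to a uniformly random vehicle in the fleet of its leaf edge.
5. For each vehicle $v$ that is used, let $R_v$ visit its customers in depth-first order.

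All random choices are made independently. A vehicle only crosses edges whose fleets contain it, and crosses each at most twice. Hence
$$\sum_vc(R_v)\le2T\sum_e\ell_e\hat x_e\le4z_j.\tag{2}$$

The next lemma holds for each scenario separately, which is why correlations do not affect the rounding.

**Lemma 4.** *For every $s\in S$, in expectation over the choices of Algorithm 1,*
$$\sum_v\psi(d^s(R_v))\le\frac{5T}{\Gamma}\,u^s(V_j)+\lambda\big(d^s(V_j)-u^s(V_j)\big).$$

*Proof.* We omit the superscript $s$. Condition on $F_e$, fix $v\in F_e$, and let $L_e$ be the sum of $u_i$ over the customers $i\in V_e$ assigned to $v$. By symmetry, $\theta_e=\ln\mathsf E[\exp(\lambda L_e)]$ depends on neither $F_e$ nor $v$. Let $\varphi_e=\exp(\theta_e)-1$, $h(e)=\log_2\hat x_e\le H-1$, and $\beta=r\exp(\lambda/r)/T\le1/(3H)$. We claim that
$$\theta_e\le\Big(1+\frac1H\Big)^{h(e)}\,\frac{\beta\,u(V_e)}{\hat x_e}.\tag{3}$$
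Since $u(V_e)\le\hat x_e$, inequality (3) implies $\theta_e\le3\beta\le1/H$. As $\exp(t)-1\le t(1+t)$ on $[0,1]$, it also implies
$$\varphi_e\le\Big(1+\frac1H\Big)^{h(e)+1}\,\frac{\beta\,u(V_e)}{\hat x_e}.\tag{4}$$

We prove (3) from the leaves up. If $e$ is the leaf edge of customer $i$, then $u_i\le1/r$ and convexity give
$$\theta_e\le\varphi_e=\frac{\exp(\lambda u_i)-1}{T\hat x_e}\le\frac{\beta u_i}{\hat x_e}.$$
Otherwise, independence among the child edges $f$ of $e$ gives
$$\theta_e=\sum_f\ln\Big(1+\frac{\hat x_f}{\hat x_e}\varphi_f\Big).$$
If $\hat x_f=\hat x_e$, the term of $f$ equals $\theta_f$, and we apply (3) to $f$. If $\hat x_f<\hat x_e$, then $h(f)+1\le h(e)$, and we apply $\ln(1+t)\le t$ and (4). In both cases the term is at most $(1+1/H)^{h(e)}\beta u(V_f)/\hat x_e$. Summing over $f$ proves (3).

Summing (4) over the edges at the root and their vehicles, we get
$$\sum_v\mathsf E[\exp(\lambda u(R_v))-1]\le3\beta T\,u(V_j)\le T\,u(V_j).$$
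It remains to show that, for $y\ge t\ge0$,
$$\psi(y)\le\frac5\Gamma\big(\exp(\lambda t)-1\big)+\lambda(y-t),\tag{5}$$
since we can then take $y=d(R_v)$ and $t=u(R_v)$.

We may assume $y>1$. If $t\le1-1/\lambda$, then $t\le(1-1/\lambda)y$, that is, $y\le\lambda(y-t)$. If $t>1-1/\lambda$, then, because $t/(\exp(\lambda t)-1)$ is decreasing and $\Gamma\ge9$,
$$\frac{t}{\exp(\lambda t)-1}\le\frac1{\exp(\lambda-1)-1}\le\frac5\Gamma.$$
Writing $y=t+(y-t)$ gives (5). □

**Theorem 5.** *There is a randomized polynomial-time algorithm that always returns a feasible plan with $\bar d(R)\le1$ for all its routes. If some optimal plan is $q$-bounded, the expected objective value of the output is at most*
$$O\big(\kappa\log^2n+\min\{q,1/(\gamma\epsilon)\}\log\Gamma\big)\cdot\mathrm{OPT},$$
*where $1/0=\infty$. On trees, $\log^2n$ can be replaced by $\log n$. The algorithm does not need to know $q$.*

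*Proof.* If $T>n$, serve each customer by its own route. This plan never fails, and costs at most $n\cdot\mathrm{OPT}<T\cdot\mathrm{OPT}$. Otherwise Algorithm 1 takes polynomial time, and we run it on every nonempty ring.

Fix a ring and its tree. Let $\Psi=\sum_v\mathsf E[\psi(d(R_v))]$, where the expectation is over scenarios only. In every scenario,
$$2^ju^s(V_j)\le2\sum_{i\in V_j}c_{0i}u_i^s\le2\sum_e\ell_eu^s(V_e)\le2\sum_e\ell_ex_e.$$
It follows that $2^j\bar d(V_j)\le2z_j$. With Lemma 4, it also follows that the expectation of $\Gamma2^j\Psi$ is at most $10z_j$.

We now enforce the chance constraints. For a customer $i$ of $R_v$, let
$$w_i=\bar d_i+\frac1\epsilon\,\mathsf E\big[d_i\,\mathsf I(d(R_v)>1)\big].$$
Cut $R_v$ as in Lemma 1(b), and make each piece a route. A single customer never fails and has mean demand at most $1$. Any other piece $P$ satisfies $\bar d(P)\le1$ and
$$\mathsf P(d(P)>1)\le\mathsf E\big[d(P)\,\mathsf I(d(R_v)>1)\big]\le\epsilon.$$

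There are at most $2\bar d(V_j)+2\Psi/\epsilon$ cuts, and each adds at most $2^{j+1}$ to the first-stage cost. By Lemma 1(a) and superadditivity, the pieces have at most $\Psi$ failures in expectation, each of cost at most $2^{j+1}$. By (2), the objective value on this ring is at most
$$4z_j+4\cdot2^j\bar d(V_j)+4\Gamma2^j\Psi,$$
whose expectation is at most $52z_j$. Lemma 3 completes the proof. □

When $\gamma$ is a small constant, a simpler method does better. We will see in Theorem 11 that its leading term is optimal.

**Proposition 6.** *For $\epsilon=1$ and $\gamma\ge1$, there is a deterministic polynomial-time $(\gamma+O(\sqrt\gamma))$-approximation.*

*Proof.* Let $B=\sum_i2c_{0i}\bar d_i$. In every scenario, the routes and detours of a plan decompose into trips from the depot that each collect at most one unit. A trip costs at least twice the distance to any customer it serves. Thus $B\le\mathrm{OPT}$, which is the radial bound of Haimovich & Rinnooy Kan (1985).

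Double a minimum spanning tree to get a route through all customers of cost at most $2\,\mathrm{OPT}$, and apply Lemma 2 to it. Divide each interval $(2^{j-1},2^j]$ into $m=\lceil\sqrt\gamma\rceil$ equal parts, and split each route according to the part containing $c_{0i}$. The first-stage cost is now at most $30m\,\mathrm{OPT}$. Cutting these routes by Lemma 1(b), with weights $\bar d$, adds at most $4B$.

Within a route, the distances to the depot differ by a factor of at most $1+1/m$. By Lemma 1(a), the total recourse cost is at most $(1+1/m)B$. The ratio is thus at most $30m+4+\gamma+\gamma/m$. □

## 4. Hardness bounds

### 4.1. Polynomial factors

Zuckerman (2007) proved that, for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within $N^{1-\delta}$. We use this to match the polynomial terms of (1).

**Theorem 7.** *Fix an integer $r\ge1$ and $\delta>0$, and consider instances with demands at most $1/r$.*

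*(a) Fix rationals $a,b\ge0$, not both zero. Let $\gamma=\lceil n^a\rceil$, $\epsilon=1/\lceil n^b\rceil$ and*
$$\omega=\min\big\{1,\ \max\{a/r,\ b/r,\ b-a\}\big\}.$$
*The problem has a randomized $O(n^\omega\log^2n)$-approximation, and it is NP-hard to approximate within $n^{\omega-\delta}$.*

*(b) Fix rationals $\epsilon\in(0,1)$ and $\omega\in(0,1]$, and let $\gamma=0$. On instances where every feasible plan is $n^\omega$-bounded, the problem has a randomized $O(n^\omega)$-approximation, and it is NP-hard to approximate within $n^{\omega-\delta}$.*

*Proof.* The upper bounds follow from Theorem 5, or from single-customer routes when $\omega=1$.

For the lower bounds, take a graph with $N>r$ vertices and chromatic number $\chi$. Create one customer per vertex, and add customers of zero demand until $n=\lceil(2N)^{1/\omega}\rceil$. Place all customers at one point, at distance $1/2$ from the depot. Each route and each failure then costs $1$.

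For every ordered tuple $(i_1,\dots,i_r)$ of distinct vertices, create a scenario. In it, these $r$ vertices have demand $1/r$, the other neighbours of $i_1$ have demand $1/(rN)$, and all remaining demands are zero. The scenarios are equally likely.

An independent set never fails. If it contains $i_1$, only vertices of the tuple contribute to its demand. If it does not, its demand is at most $(r-1)/r+1/r$.

Call a route *large* if it contains more than $r$ vertices of the graph. Let $m_R$ be the number of vertices of $R$ with a neighbour in $R$. If a large route contains adjacent vertices $i$ and $i'$, it fails for any tuple of its vertices that starts with $i$ and avoids $i'$. Hence it fails with probability at least $m_R/N^r$. Its vertices can be coloured with $1+m_R$ colours, and those of any other route with $r$ colours.

By the choice of $n$, one of the following cases holds in (a). The third holds in (b).

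- **$\gamma\ge N^r$.** A large route contributes at least $1+m_R$ to the objective.
- **$\epsilon<N^{-r}$.** Every feasible large route has $m_R=0$.
- **$\epsilon<1$ and $\gamma\epsilon N\le1$.** Multiply the probabilities by $1-\epsilon$, and add a scenario of probability $\epsilon$ in which every vertex has demand $1/r$. Every large route fails in this scenario, so a feasible one has $m_R=0$. The classes of a colouring remain feasible, and their weighted recourse cost is at most $\gamma\epsilon N\le1$. Every feasible plan is $N$-bounded.

In all cases $\mathrm{OPT}\le\chi+1$, and a feasible plan of value $z$ yields a colouring with at most $rz$ colours. An $n^{\omega-\delta}$-approximation would therefore approximate $\chi$ within $O(N^{1-\delta/\omega})$. □

For example, let $r\ge2$ and $0<b\le1$. As $a$ grows from $0$ to $b$, the exponent $\omega$ falls from $b$ to $b/r$. In this range, a heavier recourse cost makes the combined model *easier* to approximate.

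### 4.2. Instances on trees

The previous instances use large demands or large overflows. We now show that correlation and routing together cause hardness without either.

Feige et al. (2002) state the following form of the hardness of 3-colouring. For some constant $\zeta>0$, it is NP-hard to distinguish 5-regular graphs that are 3-colourable (*yes-graphs*) from those where every 3-colouring leaves a fraction at least $\zeta$ of the edges monochromatic (*no-graphs*). We also use the theorem of Raz (1998): a two-prover game with bounded answer sets and value bounded away from $1$ has value $2^{-\Omega(p)}$ after $p$ parallel repetitions.

**Lemma 8.** *Given $\nu\in(0,1/2)$ and a 5-regular graph on $m$ vertices, one can construct in time $m^{O(\log(1/\nu))}$ integers $k,K$, a set $I$ of size $kK$, and a sampler for a random set $Z\subseteq I$. The sampler draws a value $w$ and then returns $Z=\bigcup_bZ_b$. Given $w$, the sets $Z_b$ are independent and are drawn from pairwise disjoint subsets of $I$. Moreover:*

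*(a) $\mathsf P(i\in Z)=1/k$ for every $i\in I$.*

*(b) For a yes-graph, $I$ has a partition into $K$ classes of size $k$, each of which always meets $Z$ in exactly one element.*

*(c) For a no-graph and any $A\subseteq I$, the quantity $y_w(A)=\max_b\mathsf P(Z_b\cap A\ne\emptyset\mid w)$ satisfies $\mathsf E[y_w(A)]\le\sqrt{\nu|A|/k}$.*

*For fixed $\nu$, the sampler has polynomially many outcomes.*

*Proof.* Consider the following game. The first prover receives a random edge and answers one of its six proper colourings. The second receives a random endpoint of that edge and answers a colour. They win if they agree. For a no-graph the value is at most $1-\zeta/2$. Repeat the game $p=O(\log(1/\nu))$ times, so that this value is at most $\nu$.

Let $U$ and $W$ be the question sets of the repeated game. Each $u\in U$ has $2^p$ neighbours in $W$, and each $w\in W$ has $5^p$ neighbours in $U$. For neighbours $u,w$, an answer $\sigma$ to $u$ determines the unique winning answer $\pi_{uw}(\sigma)$ to $w$. Let $k=|U|$ and $K=6^p$, and let $I$ be the set of all pairs $(u,\sigma)$.

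Draw $w\in W$ uniformly. For each of the $3^p$ answers $b$ to $w$, independently draw a uniform neighbour $u_b$ of $w$, and set
$$Z_b=\{(u_b,\sigma):\pi_{u_bw}(\sigma)=b\}.$$
For fixed $p$ there are $O(|W|)$ outcomes. Each pair lies in $Z$ with probability $2^p/(5^p|W|)=1/k$, which gives (a).

For (b), take a proper 3-colouring and permute its colours separately in each of the $p$ coordinates. This gives $6^p$ strategies that always win, and each pair $(u,\sigma)$ is used by exactly one of them. The pairs used by one strategy form a class. This class meets $Z_b$ only when $b$ is the strategy's answer to $w$, and then in exactly one element.

For (c), let $A_u=\{\sigma:(u,\sigma)\in A\}$, and let $a_w$ be the average of $|A_u|$ over the neighbours of $w$. Then $\mathsf E[a_w]=|A|/k$. Let the first prover answer uniformly from $A_u$, when this set is nonempty, and let the second answer a maximizer $b$ in $y_w=y_w(A)$. A fraction $y_w$ of the neighbours $u$ of $w$ win with probability at least $1/|A_u|$. By Cauchy–Schwarz, the provers win with probability at least $y_w^2/a_w$ given $w$, where $0/0=0$. A second application gives
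$$\nu\ge\mathsf E[y_w^2/a_w]\ge\mathsf E[y_w]^2/\mathsf E[a_w].$$
□

**Definition 9.** Let $H\ge9$ be an integer, and apply Lemma 8 with $\nu=H^{-14}$. The *recursive tree* has a top edge leading to a node of depth $0$. Each node of depth less than $H$ has one child for each element of $I$. The edge entering a node of depth $h$ has length $k^{-h}/(H+1)$. Draw independent copies $Z^1,\dots,Z^H$ of $Z$. A leaf $(i_1,\dots,i_H)$ is *active* if $i_h\in Z^h$ for all $h$. For a set $X$ of leaves, $\operatorname{len}(X)$ is the total length of the edges above $X$.

The expected number of active leaves is $K^H$. For a yes-graph, choosing one class at each level partitions the leaves into $K^H$ sets. Each has length $1$ and always contains exactly one active leaf. For a no-graph, a set of comparable length usually contains no active leaf at all.

**Lemma 10.** *For a no-graph, every set $X$ of leaves contains an active leaf with probability at most $\eta\operatorname{len}(X)$, where $\eta=9\ln^2H/H$.*

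*Proof.* Let $\theta=2\ln H/H\le1/2$. We first show that every $A\subseteq I$ satisfies
$$\mathsf P(Z\cap A\ne\emptyset)\le(1-\theta)\frac{|A|}k+2\theta^2.\tag{6}$$
This is clear if $|A|>2k$, so assume $|A|\le2k$. Fix $w$, and let $t_b=\mathsf P(Z_b\cap A\neq\emptyset\mid w)$, $t=\sum_bt_b$, $y=y_w(A)$ and $z=\prod_b(1-t_b)$. If $y<1$, then $(1-y)\ln(1-t_b)\ge-t_b$. By the weighted AM–GM inequality,
$$\exp(-t)\le z^{1-y}\le z+y.$$
The bound $\exp(-t)\le z+y$ also holds when $y=1$. Maximizing over $t$ shows that $1-\exp(-t)-(1-\theta)t\le\theta+(1-\theta)\ln(1-\theta)\le\theta^2$. Therefore
$$\mathsf P(Z\cap A\ne\emptyset\mid w)=1-z\le(1-\theta)t+\theta^2+y.$$
By Lemma 8, $\mathsf E[t]\le|A|/k$ and $\mathsf E[y]\le\sqrt{2\nu}\le\theta^2$. This proves (6).

For a node $v$ of depth $h$, let $f(v)$ be the probability that some leaf of $X$ below $v$ has $i_{h'}\in Z^{h'}$ for all $h'>h$. For $h<H$, condition on $Z^{h+2},\dots,Z^H$ and apply (6) to the set of children for which the corresponding event occurs. We obtain
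$$f(v)\le\frac{1-\theta}k\sum_{v'\text{ child of }v}f(v')+2\theta^2.$$
Also, $f(v)=0$ if no leaf of $X$ is below $v$. Let $N_h$ be the number of nodes of depth $h$ on the paths to $X$. Since $(1-\theta)^H\le H^{-2}\le2\theta^2$, the required probability is at most
$$(1-\theta)^H\frac{N_H}{k^H}+2\theta^2\sum_{h<H}\frac{N_h}{k^h}\le2\theta^2(H+1)\operatorname{len}(X)\le\eta\operatorname{len}(X).$$
□

**Theorem 11.** *Fix $\gamma>1$, $\delta>0$ and an integer $r\ge1$. It is NP-hard to approximate 2S-VRPSD within $\gamma-\delta$, even on trees with all demands at most $1/r$.*

*Proof.* Choose an integer $L$ with $\gamma L/(L+1)>\gamma-\delta$, and then a constant $H$ with $\eta\le1/(L\gamma)$. Join the depot to the top of the recursive tree by an edge of length $L$. Place $r$ customers at each leaf. They have demand $1/r$ if the leaf is active, and zero otherwise. The instance has polynomial size, and its expected total demand is $M=K^H$.

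For a yes-graph, there is a plan of cost $2(L+1)M$ that never fails.

For a no-graph, take any plan. Let $\Lambda$ be the sum, over its routes, of the length of the set of leaves visited. Since $(y-1)^+\ge y-\mathsf I(y>0)$, Lemmas 1(a) and 10 show that the expected number of failures is at least $M-\eta\Lambda$. Each costs at least $2L$, so the objective value is at least
$$2\Lambda+2L\gamma(M-\eta\Lambda)\ge2L\gamma M.$$
□

The recursive tree gives a gap of about $H$. One more level, with independent copies below it, multiplies the gap by another factor of $H$.

**Theorem 12.** *Let $\delta>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. On trees with all demands at most $1/\lceil\ln\Gamma\rceil$, no randomized polynomial-time algorithm achieves ratio $\log^{2-\delta}n$ for either of the following:*

*(a) 2S-VRPSD with $1\le\gamma\le n$;*

*(b) CC-VRPSD with $\epsilon=n^{-4}$, on instances where all feasible plans are $0$-bounded.*

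*In both cases, Theorem 5 achieves ratio $O(\log^2n)$.*

*Proof.* Start from a graph on $m$ vertices. Let $H=\lceil\log m\rceil^B$ for a large constant integer $B$, and set
$$G=H^{4H+2},\qquad\rho=\frac H{8\eta}=\frac{H^2}{72\ln^2H}\le\frac{H^2}8.$$

*Construction.* Join the depot to a hub by an edge of length $1$. For each $i\in I$, attach to the hub a copy of the recursive tree with its lengths divided by $k$. Place $G$ customers at each leaf. Draw the active leaves independently in each copy, and draw one more independent set $Z$. A customer in copy $i$ has demand $1/G$ if $i\in Z$ and its leaf is active. Otherwise its demand is zero. The expected total demand is $M=K^{H+1}$.

For a yes-graph, choosing one class at each of the $H+1$ levels gives $M$ routes of cost $4$, each with demand exactly $1$ in every outcome.

Now consider a no-graph. For a set $X$ of customers, let $X_i$ be the set of leaves it meets in copy $i$. Put $\ell(X)=\frac1k\sum_i\operatorname{len}(X_i)$ and $\mu=\mu(X)=\mathsf E[d(X)]$. A route through $X$ costs at least $2(1+\ell(X))$. Call $X$ *cheap* if $1+\ell(X)<\rho\mu$. A cheap set has $\mu>8/H^2$.

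*Claim: a route through a cheap set has at least $\mu H^{-4H}$ failures in expectation.*

If $\mathsf E[(d(X)-1)^+]\ge\mu/2$, this follows from Lemma 1(a). So assume that $\mathsf E[\min\{d(X),1\}]>\mu/2$, which implies $\mu<2$.

Let $w$ and $(Z_b)_b$ be the draws that form the top set $Z$. Let $Y_b$ be the demand of $X$ in the copies indexed by $Z_b$. Then $d(X)=\sum_bY_b$, and the $Y_b$ are independent given $w$. Lemmas 8(a) and 10 give
$$\mathsf E\Big[\sum_b\mathsf I(Y_b>0)\Big]\le\eta\,\ell(X)\le\frac{H\mu}8.$$
In every outcome,
$$\min\{d(X),1\}\le\frac1H\sum_b\mathsf I(Y_b>0)+\mathsf I\big(\max_bY_b>1/H\big).$$
Hence $\mathsf P(\max_bY_b>1/H)\ge3\mu/8$.

Let $A=\{i:X_i\ne\emptyset\}$. Counting top edges gives $|A|/k\le(H+1)\ell(X)\le H^3$. By Lemma 8(c) and Markov's inequality,
$$\mathsf P\Big(y_w(A)>\frac1{2H^3}\Big)\le2H^{-5/2}\le\frac\mu8.$$
Call $w$ *good* if $y_w(A)\le1/(2H^3)$ and $\mathsf P(\max_bY_b>1/H\mid w)\ge\mu/8$. The last two bounds show that $w$ is good with probability at least $\mu/8$.

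Fix a good $w$. The numbers $\mathsf P(Y_b>1/H\mid w)$ sum to at least $\mu/8$, and each is at most $1/(2H^3)\le\mu/(16H)$. We can therefore greedily form $H$ disjoint groups of indices $b$, each with sum at least $\mu/(16H)$. Each group contains some $Y_b>1/H$ with probability at least
$$1-\exp\Big(-\frac{\mu}{16H}\Big)\ge\frac\mu{32H}\ge\frac1{4H^3}.$$
These events are independent, and $d(X)>1$ if all of them occur. Thus $\mathsf P(d(X)>1)\ge(\mu/8)(4H^3)^{-H}\ge\mu H^{-4H}$, which proves the claim.

*Sampling the scenarios.* Form $S$ from $2Gn^2$ independent samples of the demand vector, given equal probabilities. The plan for a yes-graph still never fails.

The number of failures of a route depends only on its customer set $X$ and the scenario, and lies in $[0,n]$. For a no-graph and a cheap $X$, its mean is at least $\mu H^{-4H}\ge8/G$. By the Chernoff bound, its sample average falls below half of its mean with probability at most $\exp(-2n)$. There are at most $2^n$ sets $X$, so with high probability this happens for none of them. Assume this from now on. We still use $\mu(X)$ for the mean before sampling.

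For (a), set $\gamma=G\le n$. Each failure costs at least $2$, so a route through a cheap set has weighted recourse cost at least $G\mu H^{-4H}=H^2\mu\ge\rho\mu$. Any other route has first-stage cost at least $\rho\mu$.

For (b), note that $\epsilon<1/|S|$. A feasible route therefore never fails, and so its customer set is not cheap.

In both cases, every feasible plan has value at least $\rho M$, against at most $4M$ for a yes-graph.

*Size.* We have $n=G|I|^{H+1}$, so $\log n=O(H\log H\log m)=O(H^{1+1/B}\log H)$. The reduction takes quasi-polynomial time, and $G\ge\lceil\ln\Gamma\rceil$ for large $m$. If $B$ is large enough in terms of $\delta$, the gap $\rho/4$ exceeds any constant multiple of $\log^{2-\delta}n$ for large $m$. By Markov's inequality, an algorithm with that expected ratio would distinguish yes-graphs from no-graphs with bounded error. □

## 5. Conclusion

We compared the two-stage, chance-constraint and combined models by their approximability, for metric costs, an unrestricted fleet and arbitrary demand scenarios. When single demands are small, weighted recourse ($\gamma\ge1$) admits a ratio polylogarithmic in $n$ and $\gamma$. A chance constraint alone does not, because it ignores the size of an overflow. It becomes equally approximable once the overflow is controlled, either by a constant $q$ or by a recourse weight of order $1/\epsilon$. This gives a theoretical reason to use the combined model with a substantial recourse weight.

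Two questions remain. For small demands and polynomial $\Gamma$, the best ratio in general metrics lies between $\log^{2-\delta}n$ and $O(\log^3n)$, and we do not know whether the tree embedding can be avoided. We also do not know whether Euclidean instances admit a better ratio. Our constants are large, and we have not tested the algorithm computationally.

## References

Chekuri, C., & Khanna, S. (2004). On multidimensional packing problems. *SIAM Journal on Computing*, 33, 837–851.

De, A. (2018). Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *Proceedings of SODA*. arXiv:1712.00918.

Dinh, T., Fukasawa, R., & Luedtke, J. (2018). Exact algorithms for the chance-constrained vehicle routing problem. *Mathematical Programming*, 172, 105–138.

Fakcharoenphol, J., Rao, S., & Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 485–497.

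Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 634–652.

Feige, U., Halldórsson, M. M., Kortsarz, G., & Srinivasan, A. (2002). Approximating the domatic number. *SIAM Journal on Computing*, 32, 172–195.

Fukasawa, R., Ota, M. J., & Wan, T. A comparison of different approaches for the vehicle routing problem with stochastic demands. Preprint.

Garg, N., Konjevod, G., & Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 66–84.

Gendreau, M., Laporte, G., & Séguin, R. (1995). An exact algorithm for the vehicle routing problem with stochastic demands and customers. *Transportation Science*, 29, 143–155.

Gørtz, I. L., Nagarajan, V., & Saket, R. (2012). Stochastic vehicle routing with recourse. arXiv:1202.5797.

Guo, X., Kortsarz, G., Laekhanukit, B., Li, S., Vaz, D., & Xian, J. (2019). On approximating degree-bounded network design problems. arXiv:1907.11404.

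Gupta, A., Nagarajan, V., & Ravi, R. (2012). Approximation algorithms for VRP with stochastic demands. *Operations Research*, 60, 123–127.

Haimovich, M., & Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10, 527–542.

Halperin, E., & Krauthgamer, R. (2003). Polylogarithmic inapproximability. In *Proceedings of STOC* (pp. 585–594).

Kleinberg, J., Rabani, Y., & Tardos, É. (2000). Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30, 191–217.

Li, J., & Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*. arXiv:1211.1149.

Ota, M. J., & Fukasawa, R. (2026). On vehicle routing problems with stochastic demands – Scenario-optimal recourse policies. arXiv:2604.02496.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27, 763–803.

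Stewart, W. R., & Golden, B. L. (1983). Stochastic vehicle routing: A comprehensive approach. *European Journal of Operational Research*, 14, 371–385.

Zhao, J., & Xiao, M. (2026). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 103–128.
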